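# Online Conversion with Superlinear Switching Costs: Tight Competitive Ratios for Buying and Selling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online conversion with switching costs, a player buys or sells one unit of an asset by a deadline, at prices in $[L,U]$, and pays for changes in the trading rate. The usual penalty is linear, so it charges a jump and a gradual ramp equally. We study the penalty $\beta|x_t-x_{t-1}|^p$ for any $p>1$, and determine the optimal competitive ratio for all $L,U,\beta$, up to factors depending only on $p$. For a quadratic penalty, as $\beta$ grows, the buyer's ratio rises from order $(U/L)^{1/2}$ and saturates at order $(U/L)^{2/3}$. The seller's ratio rises from order $\log(U/L)$ and saturates at order $(U/L)^{1/2}$. For $p\ge2$ and $\beta$ below an explicit threshold, we find both ratios exactly: they equal those of one-way trading without switching costs.

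## 1 Introduction

Online conversion asks how to trade a divisible asset when prices are revealed one at a time. Lechowicz et al. [1] introduced *online conversion with switching costs* (OCS), in which a player who trades $x_t$ at time $t$ also pays $\beta|x_t-x_{t-1}|$. Their main application is carbon-aware charging of electric vehicles, where the penalty is meant to keep the charging rate smooth.

A linear penalty measures how far the rate moves, but not how fast. Reaching full power costs the same in one step as in a hundred. The standard way to distinguish the two is a quadratic penalty, or more generally $\beta|x_t-x_{t-1}|^p$ with $p>1$. We call the resulting problem $p$-OCS. The player now has inertia: stopping cheaply takes time, and during that time the player keeps trading at whatever prices arrive.

Related work falls into two groups. In *online search*, write $\theta=U/L$. Without switching costs, the optimal ratio is $\Theta(\sqrt\theta)$ for buying and $\Theta(\log\theta)$ for selling [2, 3]. Extensions have considered linear movement costs [1, 4, 5, 6], a quadratic charge on the rate itself [7], and a charge on the peak rate [8]. In *smoothed online optimization*, squared movement costs [9, 10] and ramp constraints [11] have been studied, but without a fixed quantity to trade by a deadline.

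To our knowledge, the only approach to $p$-OCS in the literature is the suggestion in [1] to bound a general penalty by a linear one. The buyer's guarantee stated there tends to $\theta$ as $\beta$ approaches $(U-L)/2$, and is unavailable beyond that point. The seller's guarantee requires $\beta<L/2$. This leads to our question:

> *How much does an online trader lose when abrupt changes cost more than gradual ones?*

### 1.1 Contributions and Techniques

**Competitive results.** Let $b=\beta/L$. For every $p>1$, the optimal competitive ratios are

$$\text{buying:}\qquad \Theta_p\Big(\min\Big\{\theta^{\frac p{p+1}},\ \max\big\{\sqrt\theta,\ (\theta^pb^{p-1})^{\frac1{3p-1}}\big\}\Big\}\Big),$$

$$\text{selling:}\qquad \Theta_p\Big(1+\log\theta+\min\big\{b^{\frac1{2p}},\ \sqrt\theta\big\}\Big)$$

(Theorems 1–4). For $p=2$ and large $\theta$, the orders are as follows.

| | Small penalty | Intermediate penalty | Large penalty |
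|---|---|---|---|
| Buying | $\theta^{1/2}$ for $b\le\theta^{1/2}$ | $\theta^{2/5}b^{1/5}$ | $\theta^{2/3}$ for $b\ge\theta^{4/3}$ |
| Selling | $\log\theta$ for $b\le\log^4\theta$ | $b^{1/4}$ | $\theta^{1/2}$ for $b\ge\theta^2$ |

The upper bounds allow nonlinear cost functions and arbitrary known rate constraints. The lower bounds use only linear prices and apply to randomized algorithms. They have different causes: a buyer cannot stop in time, whereas a seller cannot start in time.

Both algorithms come from one framework, which limits the speed of $x_t^{1-1/p}$. The main tool is an inequality (Lemma A.3) that charges the volume on which an offline schedule runs ahead of ours to that schedule's own switching cost.

**Exact results.** For $p\ge2$, we give explicit thresholds on $\beta$ below which the switching cost has no effect on the optimal ratio (Theorem 5). For buying, the threshold is asymptotic to $\sqrt{UL/8}$ as $\theta\to\infty$, and this order is best possible.

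## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

The player knows $p>1$, $\beta>0$, bounds $0<L\le U$, a deadline $T$, and rate constraints $d_1,\dots,d_T\in[0,1]$. At time $t$, a function $g_t:[0,1]\to\mathbb R$ arrives, with $g_t(0)=0$ and slopes in $[L,U]$. It is convex when buying and concave when selling. The player then irrevocably chooses $x_t$.

A *schedule* is a vector $x$ with $x_t\in[0,d_t]$ and $|x|:=\sum_tx_t\le1$. Set $x_0=x_{T+1}=0$, write $\Delta x_t=x_t-x_{t-1}$, and define

$$P(x)=\sum_{t=1}^Tg_t(x_t),\qquad S(x)=\beta\sum_{t=1}^{T+1}|\Delta x_t|^p.$$

The two objectives are

$$\begin{aligned}p\text{-OCS-min:}&\quad\text{minimize } P(x)+S(x)+U(1-|x|),\\ p\text{-OCS-max:}&\quad\text{maximize } P(x)-S(x)+L(1-|x|).\end{aligned}$$

**The compulsory trade.** The last term settles any remainder at the worst price, without a switching cost. This is how the proofs in [1] account for the compulsory trade. We call this the *settled* problem and use it by default.

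In the *strict* problem, $\sum_td_t\ge1$ and both the player and the offline optimum must have $|x|=1$, so every change of rate is charged. Theorems 1 and 2 hold for both versions. We do not consider strict selling, where even the optimal profit can be negative.

**Additional notation.** Let $q=p/(p-1)$. Then $(q-1)(p-1)=1$, $(q-1)p=q$ and $(q-1)(2p-1)=q+1$. The *average price* is $c_t(x)=g_t(x)/x$, extended continuously to $0$. It is nondecreasing when buying and nonincreasing when selling.

The *tent of half-width $m$* trades $\min\{j,2m-j\}/m^2$ at consecutive steps $j=1,\dots,2m-1$. It has volume $1$ and switching cost $2\beta m^{1-2p}$.

**Competitive analysis.** The competitive ratio is the supremum over instances of $\mathrm{ALG}/\mathrm{OPT}$ for buying, and of $\mathrm{OPT}/\mathrm{ALG}$ for selling. In both cases $\mathrm{OPT}\ge L$. By Jensen's inequality, playing the expected decisions of a randomized algorithm does at least as well as that algorithm. It therefore suffices to prove lower bounds for deterministic algorithms.

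### 2.2 Background: One-Way Trading and Regularization

**One-way trading.** For $\beta=0$ and $L<U$, the optimal ratios are $\alpha$ for buying and $\omega$ for selling [2, 3], where

$$\alpha\ln\frac{U-L}{U-U/\alpha}=1,\qquad \omega=\ln\frac{U-L}{\omega L-L}.\tag{1}$$

As $\theta\to\infty$, we have $\alpha\sim\sqrt{\theta/2}$ and $\omega\sim\ln\theta$. We use the observation of El-Yaniv et al. [2] that a trading algorithm can be built by averaging rules with fixed reservation prices.

**Regularization.** Our update resembles implicit mirror descent with regularizer $x^{2-1/p}$, with the average price in place of the gradient. Regularization is an established tool for movement costs [12, 13], and power-law ramps are familiar from congestion control [14]. Bibbens et al. [8] combine a fixed threshold with a rate-limited compulsory trade to handle peak charges. Our deadline rule plays the same role.

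## 3 Competitive Algorithms

### 3.1 The slew-limited ramping (SLR) framework

The framework takes a *surcharge* $\gamma>0$ and a *braking speed* $B\ge1$. It also takes a rule that turns $g_t$ into a continuous nonincreasing *speed function* $v_t:[0,1]\to[-B,1]$.

Put $a=(\gamma/\beta)^{q-1}$, so that $\beta a^{p-1}=\gamma$. We represent a rate $x$ by its *level* $s\ge0$, where

$$x=X(s):=as^q,\qquad s=\sigma(x):=(x/a)^{1/q}.$$

To anticipate the rate constraints and the deadline, define the *envelope*

$$E_{T+1}=0,\qquad E_t=\min\{\sigma(d_t),\,E_{t+1}+1\}.$$

The least and greatest volumes that can be traded from time $t$ onward, starting at level $s\in[0,E_t]$, are

$$\mathrm{lo}_t(s)=X(s)+\mathrm{lo}_{t+1}\big((s-B)_+\big),\qquad \mathrm{hi}_t(s)=X(s)+\mathrm{hi}_{t+1}\big(\min\{s+1,E_{t+1}\}\big),$$

with $\mathrm{lo}_{T+1}=\mathrm{hi}_{T+1}=0$.

**Algorithm 1** (SLR). Initialize $s_0=0$ and the remaining demand $r_1=1$. For $t=1,\dots,T$:

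1. Observe $g_t$. Let the *proposal* $\tilde s_t$ be the largest $s\in[0,E_t]$ with $s\le s_{t-1}+v_t(X(s))$, or $0$ if there is none.
2. *(Final ramp-off.)* If $\mathrm{lo}_t(\tilde s_t)>r_t$, choose $s_t$ with $\mathrm{lo}_t(s_t)=r_t$.
3. *(Compulsory ramp-on.)* Otherwise, if the problem is strict and $\mathrm{hi}_t(\tilde s_t)<r_t$, choose $s_t$ with $\mathrm{hi}_t(s_t)=r_t$.
4. Otherwise, set $s_t=\tilde s_t$.
5. Trade $x_t=X(s_t)$ and set $r_{t+1}=r_t-x_t$.

**Intuition.** Take $p=2$, and let the level rise by one per step from zero. The rate at step $j$ is $aj^2$, and the penalty is about $\beta(2aj)^2=4\gamma\cdot aj^2$. A parabolic ramp therefore costs a fixed amount per unit traded, however long it lasts. The exponent $q$ gives the same property for every $p$.

### 3.2 Solving $p$-OCS-min using the SLR framework

Define

$$\rho=\min\Big\{\theta^{\frac p{p+1}},\ \max\big\{\sqrt\theta,\ (\theta^pb^{p-1})^{\frac1{3p-1}}\big\}\Big\},$$

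$$\delta=U/\rho,\qquad \mu=(\beta/\delta)^{\frac1{2p-1}},\qquad N=\min\{\rho^{1/p},\max\{1,\mu\}\}.$$

Here $\delta\in[L,U]$ is a reservation price. A tent needs about $\mu$ steps to keep its switching cost of order $\delta$. These quantities satisfy

$$\delta N^{p-1}=\rho L.\tag{2}$$

To see this, regard $\rho$ as a variable. The quotients of $\delta$, $\delta\mu^{p-1}$ and $\delta\rho^{(p-1)/p}$ by $\rho L$ are strictly decreasing in $\rho$. They equal $1$ at $\sqrt\theta$, $(\theta^pb^{p-1})^{1/(3p-1)}$ and $\theta^{p/(p+1)}$, respectively.

**Definition 1** (SLR-min). Run Algorithm 1 with

$$\gamma=\delta,\qquad B=\begin{cases}\rho^{1/p}&\text{if }N=\rho^{1/p},\\ \rho&\text{otherwise,}\end{cases}\qquad v_t(x)=\max\{-B,\ 1-c_t(x)/\delta\}.$$

There is one exceptional case. If the problem is strict and $\mathrm{hi}_1(\min\{1,E_1\})<1$, ignore the prices and play a schedule of volume $1$ that minimizes $S$.

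**Theorem 1.** *SLR-min is $\big(1+(6\cdot4^p+(2q)^p)\rho\big)$-competitive for $p$-OCS-min, both settled and strict.*

*Proof sketch.* The speed limits keep the switching cost at $O_p(\rho L)$. If the final ramp-off occurs, the purchasing cost is at most $\rho L$. Otherwise, the algorithm's rate is at least the optimal rate, except at times when the optimum trades a total of $O_p(\mathrm{OPT}/\delta)$. Replacing that volume at price $U$ costs $O_p(\rho\,\mathrm{OPT})$. The full proof is in Appendix A.2.

**Theorem 2.** *For all sufficiently large $T$, every online algorithm for $p$-OCS-min, settled or strict, has competitive ratio at least $32^{-p}\rho$. This holds with linear costs and $d_t\equiv1$.*

*Proof sketch.* Offer price $\delta$ for just long enough that an offline buyer can finish cheaply. A player who never reaches a comparable rate misses the opportunity. Once the player does reach it, raise the price to $U$. Stopping quickly and stopping slowly then both cost $\Omega_p(\rho L)$, while the optimum waits for price $L$. The full proof is in Appendix A.3.

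### 3.3 Solving $p$-OCS-max using the SLR framework

Let $R=\min\{\sqrt\theta,\max\{1,b^{1/(2p)}\}\}$.

**Definition 2** (SLR-max). For $\lambda\in[L,U]$, put

$$\kappa=\kappa(\lambda)=\min\Big\{U/\lambda,\ \max\big\{1,(\beta/\lambda)^{\frac1{2p-1}}\big\}\Big\},\qquad H=\kappa\lambda.$$

Let $x^\lambda$ be the output of Algorithm 1 with

$$\gamma=H/(4q^p),\qquad B=1,\qquad v_t(x)=\min\{1,\ (c_t(x)-\lambda)/H\}.$$

Take $\lambda_i=2^iRL$ for all integers $i\ge0$ with $\lambda_i\le U$, and set $W=R+\sum_i\kappa(\lambda_i)$. SLR-max plays $W^{-1}\sum_i\kappa(\lambda_i)\,x^{\lambda_i}$.

**Theorem 3.** *SLR-max is $O_p(R+\log\theta)$-competitive for $p$-OCS-max.*

*Proof sketch.* Each $x^\lambda$ spends at most half its revenue on switching. If $\mathrm{OPT}\ge4\lambda$, it earns $\Omega_p(\lambda/\kappa)$, by comparison with the optimum scaled down by a factor of order $\kappa$. The weights compensate for this loss. The full proof is in Appendix A.4.

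**Theorem 4.** *For all sufficiently large $T$, every online algorithm for $p$-OCS-max has competitive ratio $\Omega_p(R+\log\theta)$. This holds with linear prices and $d_t\equiv1$.*

*Proof sketch.* Insert a short spike of price $R^2L$ while the player is nearly idle. An offline seller ramps up beforehand and earns $\Omega_p(RL)$. The online seller earns $O(L)$. The logarithmic term is inherited from one-way trading. The full proof is in Appendix A.5.

## 4 Exact Ratios for Moderate Switching Costs

For moderate $\beta$, we can remove the constant factors. The algorithm is the classical average of reservation-price rules [2], and it does not need to know $\beta$. Assume $L<U$.

**Definition 3** (AVG). For buying, let $\pi$ have density $\alpha/(U-u)$ on $[L,U/\alpha]$. For selling, let it have density $1/(\omega(u-L))$ on $[\omega L,U]$. By (1), both are probability measures.

The rule with reservation price $u$ trades everything available at marginal price at most $u$ (at least $u$ when selling), until it has traded one unit. Let $y_t(u)$ be its decision at time $t$. AVG plays $x_t=\int y_t(u)\,d\pi(u)$.

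**Theorem 5.** *Let $p\ge2$, and consider the settled problems.*

- *If $\beta\le U(\alpha-1)/(4\alpha^2)$, the optimal competitive ratio of $p$-OCS-min is exactly $\alpha$.*
- *If $\beta\le L\omega(\omega-1)/4$, the optimal competitive ratio of $p$-OCS-max is exactly $\omega$.*

*AVG attains both ratios.*

*Proof sketch.* The classical analysis values each rule's trades at its reservation price. A large trade involves a wide range of rules, most of which receive a better price than that. The resulting surplus is quadratic in $x_t$ and pays the switching cost. The full proof is in Appendix A.6.

By Theorem 2, the buyer's ratio exceeds $\alpha$ once both $\theta$ and $\beta/\sqrt{UL}$ exceed a constant depending on $p$. The first threshold therefore has the right order.

**Remark.** AVG cannot be replaced here by the pseudo-cost algorithm of [1], which can exceed $\alpha$ under rate constraints even at $\beta=0$. Its threshold is then $\phi(w)=U-(U-U/\alpha)e^{w/\alpha}$. Offer price $L$ with $d_1=d$, then price $\phi(d)$ with $d_2=1$, and then price $U$. This gives $\mathrm{ALG}=Ld+U(1-d)$ and $\mathrm{OPT}=Ld+\phi(d)(1-d)$. The difference $\mathrm{ALG}-\alpha\,\mathrm{OPT}$ vanishes at $d=0$ and has derivative $(\alpha-1)(U/\alpha-L)>0$ there. Our proofs do not rely on the guarantees of [1].

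## 5 Conclusion

We have determined the order of the optimal competitive ratio for online conversion under every superlinear power penalty. The buyer's ratio remains sublinear in $\theta$ however large the penalty is, while the seller's ratio changes from logarithmic to polynomial.

Our constants diverge as $p\to1$ and as $p\to\infty$, so the bounds do not describe the transition to linear penalties or to hard ramp limits. We also leave open the sharp constants outside the range of Theorem 5, an analogue of that theorem for $1<p<2$, and strict selling under assumptions that keep profits positive.

## Appendix A: Proofs

### A.1 Properties of the SLR framework

Set $s_{T+1}=0$. The map $s\mapsto s-v_t(X(s))$ is continuous and increasing, so the definition of the proposal gives

$$0<s_t\le\tilde s_t\ \Longrightarrow\ \Delta s_t\le v_t(x_t),\tag{3}$$

$$\tilde s_t\le s_t<E_t\ \Longrightarrow\ \Delta s_t\ge v_t(x_t).\tag{4}$$

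**Lemma A.1** (Feasibility). *In the strict problem, assume $\mathrm{hi}_1(\min\{1,E_1\})\ge1$. Algorithm 1 is well defined and outputs a schedule, with $|x|=1$ in the strict problem. For $1\le t\le T+1$, it satisfies $0\le s_t\le E_t$ and $-B\le\Delta s_t\le1$. Moreover, at least one of the following holds:*

*(a) $s_t\ge\tilde s_t$ for all $t\le T$;*

*(b) $s_t\le\tilde s_t$ for all $t\le T$, and $|x|=1$.*

*In the settled problem, $s_t\le\tilde s_t$ always holds.*

*Proof.* The functions $\mathrm{lo}_t$ and $\mathrm{hi}_t$ are continuous and strictly increasing on $[0,E_t]$. Since $E_t\le E_{t+1}+1$ and $B\ge1$, backward induction gives $\mathrm{lo}_t\le\mathrm{hi}_t$.

We proceed by induction on $t$. Put $\ell_t=(s_{t-1}-B)_+$ and $h_t=\min\{s_{t-1}+1,E_t\}$. From $s_{t-1}\le E_t+1$ and $-B\le v_t\le1$, we get $\ell_t\le\tilde s_t\le h_t$.

The invariant is $\mathrm{lo}_t(\ell_t)\le r_t$, together with $r_t\le\mathrm{hi}_t(h_t)$ in the strict problem. It holds at $t=1$. By the intermediate value theorem, step 2 has a solution in $[\ell_t,\tilde s_t]$ whenever it applies, and step 3 has one in $[\tilde s_t,h_t]$. In every case $\mathrm{lo}_t(s_t)\le r_t$, and also $r_t\le\mathrm{hi}_t(s_t)$ in the strict problem. Subtracting $x_t$ gives the invariant at $t+1$. At $t=T$, it gives $|x|\le1$, with equality in the strict problem. Also $\Delta s_{T+1}\ge-E_T\ge-1$.

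If $\mathrm{lo}_t(s_t)=r_t$, then $\mathrm{lo}_{t+1}(\ell_{t+1})=r_{t+1}$. Strict monotonicity then forces $s_\tau=\ell_\tau$ for all $\tau>t$, and $|x|=1$. Similarly, $\mathrm{hi}_t(s_t)=r_t$ forces $s_\tau=h_\tau$ for all $\tau>t$. So (b) holds if the first departure from the proposal occurs in step 2, and (a) holds otherwise. ∎

**Lemma A.2** (Movement). *Let $A=\sum_tx_t(\Delta s_t)_+$ and $M=\max_{t\le T+1}|\Delta s_t|$. Then*

$$\sum_tx_t\Delta s_t\ge0,\qquad a\max_ts_t^{q+1}\le(q+1)A,\qquad S(x)\le2q^p\gamma M^{p-1}A.$$

*Proof.* The function $F(s)=as^{q+1}/(q+1)$ is convex with derivative $X$, so $F(s_t)-F(s_{t-1})\le x_t\Delta s_t$. Summing gives the first claim. The sequence $F(s_t)$ starts and ends at $0$, and its increases total at most $A$. Hence its maximum is at most $A$, and its total variation is at most $2A$.

Since $(X')^p=q^pa^{p-1}X$, Hölder's inequality gives

$$|\Delta x_t|^p=\Big|\int_{s_{t-1}}^{s_t}X'\Big|^p\le M^{p-1}q^pa^{p-1}\,|F(s_t)-F(s_{t-1})|.$$

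Multiply by $\beta$ and sum. ∎

**Lemma A.3** (Lag). *Let $x,z$ be any nonnegative sequences that vanish at $0$ and $T+1$. Put $s_t=\sigma(x_t)$, $\Lambda=\{t:z_t>x_t\}$ and $Z=\sum_{t\in\Lambda}z_t$. Then*

$$\sum_{t\in\Lambda}z_t\Delta s_t\le2Z^{1/q}\big(S(z)/\gamma\big)^{1/p}.$$

*Proof.* Put $k_t=\sigma(z_t)$ and $u_t=(k_t-s_t)_+$. For $t\in\Lambda$, we have $s_t=k_t-u_t$ and $s_{t-1}\ge k_{t-1}-u_{t-1}$, so $\Delta s_t\le\Delta k_t-\Delta u_t$. For $t\notin\Lambda$, we have $u_t=0$, so $-z_t\Delta u_t\ge0$. Summation by parts gives

$$\sum_{t\in\Lambda}z_t\Delta s_t\le\sum_{t\in\Lambda}z_t\Delta k_t-\sum_{t=1}^Tz_t\Delta u_t=\sum_{t\in\Lambda}\big(z_t\Delta k_t+u_t\Delta z_{t+1}\big).$$

We claim that $z_t\Delta k_t\le k_t|\Delta z_t|$. This is clear if $z_t\le z_{t-1}$. Otherwise it is equivalent to $k_tz_{t-1}\le z_tk_{t-1}$, which holds because $\sigma$ is concave and $\sigma(0)=0$.

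As $u_t\le k_t$, the sum is at most $\sum_{t\in\Lambda}k_t(|\Delta z_t|+|\Delta z_{t+1}|)$. By Hölder's inequality, this is at most $2(Z/a)^{1/q}(S(z)/\beta)^{1/p}$. Finally, $\beta a^{p/q}=\gamma$. ∎

**Lemma A.4** (Coverage). *Suppose $\tilde s_t\le s_t\le E_t$ for all $t\le T$. For every schedule $z$ and every $\varepsilon\in(0,1]$, with $\Lambda$ and $Z$ as above,*

$$\sum_{t\in\Lambda}z_tv_t(z_t)\le\varepsilon Z+3\cdot2^p\varepsilon^{1-p}\,S(z)/\gamma.$$

*Proof.* Let $\Gamma=\{t:z_t>X(E_t)\}$ and $Z_\Gamma=\sum_{t\in\Gamma}z_t$. For $t\in\Gamma$, we have $E_t<\sigma(d_t)$, and hence

$$E_t=E_{t+1}+1.\tag{5}$$

Apply Lemma A.3 to the time reversals of $(X(E_t))_t$ and $z$, with $E_0=0$. By (5), it gives $Z_\Gamma\le2Z_\Gamma^{1/q}(S(z)/\gamma)^{1/p}$. Thus $Z_\Gamma\le2^pS(z)/\gamma$.

Now take $t\in\Lambda$. If $s_t<E_t$, then (4) gives $\Delta s_t\ge v_t(x_t)\ge v_t(z_t)$. If $s_t=E_t$, then $t\in\Gamma$ and $\Delta s_t\ge-1\ge v_t(z_t)-2$. Applying Lemma A.3 to $x$ and $z$ therefore gives

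$$\sum_{t\in\Lambda}z_tv_t(z_t)\le2Z^{1/q}(S(z)/\gamma)^{1/p}+2Z_\Gamma.$$

The first term on the right is a weighted geometric mean of $\varepsilon Z$ and $2^p\varepsilon^{1-p}S(z)/\gamma$, so it is at most their sum. The bound on $Z_\Gamma$ and $\varepsilon\le1$ complete the proof. ∎

### A.2 Competitive results for SLR-min

*Proof of Theorem 1.* Let $z$ be optimal. First suppose that the exceptional case of Definition 1 does not apply.

Since $\Delta s_t\le1$, we have $A\le|x|\le1$. Lemma A.2 gives

$$\max_ts_t\le\big((q+1)/a\big)^{1/(q+1)}\le2\mu.$$

Thus $M\le\min\{B,2\mu\}\le2N$, by the choice of $B$. By Lemma A.2 and (2),

$$S(x)\le2q^p\delta(2N)^{p-1}=(2q)^p\rho L.\tag{6}$$

We now consider the two alternatives of Lemma A.1.

*Alternative (a).* We have $z_tv_t(z_t)\ge z_t-g_t(z_t)/\delta$. Lemma A.4 with $\varepsilon=1/2$ yields

$$\sum_t(z_t-x_t)_+\le Z\le\frac{2P(z)+3\cdot4^pS(z)}\delta\le\frac{3\cdot4^p\rho}U\,\mathrm{OPT}.$$

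Each $g_t$ is increasing with slopes at most $U$, so

$$\begin{aligned}P(x)+U(1-|x|)&\le P(z)+U\sum_t(x_t-z_t)_++U(1-|x|)\\&=P(z)+U(1-|z|)+U\sum_t(z_t-x_t)_+\\&\le(1+3\cdot4^p\rho)\,\mathrm{OPT}.\end{aligned}$$

*Alternative (b).* Whenever $x_t>0$, (3) gives

$$1-\Delta s_t\ge\min\{B+1,\ c_t(x_t)/\delta\}\ge Bc_t(x_t)/U,$$

using $c_t\le U$ and $B\le\rho$. Multiply by $Ux_t/B$, sum, and apply Lemma A.2 to obtain $P(x)\le U/B$. By (2), $U/B\le\rho L$ for either choice of $B$. There is no remainder, because $|x|=1$.

In both alternatives, adding (6) and using $\mathrm{OPT}\ge L$ gives the stated bound.

*The exceptional case.* Let $y$ be the schedule played, so $|y|=|z|=1$ and $S(y)\le S(z)$. Let $x^\circ$ have levels $s^\circ_0=0$ and $s^\circ_t=\min\{s^\circ_{t-1}+1,E_t\}$. By assumption, $|x^\circ|<1$.

These levels are exactly the proposals for the speed functions $v_t\equiv1$. Lemma A.4 with $\varepsilon=1/2$, applied to $y$ and to $z$, bounds each of $\sum_t(y_t-x^\circ_t)_+$ and $\sum_t(z_t-x^\circ_t)_+$ by $3\cdot4^pS(z)/\delta$.

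Since $|x^\circ|<|z|$, we also have $\sum_t(x^\circ_t-z_t)_+\le\sum_t(z_t-x^\circ_t)_+$. Hence $\sum_t(y_t-z_t)_+\le6\cdot4^pS(z)/\delta$, and

$$P(y)+S(y)\le P(z)+6\cdot4^p\rho\,S(z)+S(z)\le(1+6\cdot4^p\rho)\,\mathrm{OPT}.\qquad∎$$

### A.3 Lower bound for $p$-OCS-min

*Proof of Theorem 2.* Let $m=\lceil\mu\rceil$. Offer price $\delta$ until the algorithm chooses some $x_t\ge1/(4m)$, or until $2m-1$ steps have passed.

If the algorithm never reaches that rate, offer $U$ for the rest of the horizon. It has bought less than $1/2$, so $\mathrm{ALG}\ge U/2$. A tent of half-width $m$ gives $\mathrm{OPT}\le\delta+2\beta m^{1-2p}\le3\delta$. The ratio is at least $\rho/6$.

Otherwise, follow step $t$ with $n=\lceil\mu/N\rceil$ steps at price $U$, and then offer $L$ until the deadline. For large $T$, a tent in the last phase gives $\mathrm{OPT}\le2L$. By (2), it suffices to prove

$$\mathrm{ALG}\ge2\cdot32^{-p}\,\delta N^{p-1}.$$

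If $\mu\le1$, then $m=N=1$, and step $t$ alone costs at least $\delta/4$.

Suppose $\mu>1$. Then $x_t\ge1/(8\mu)$, and $N\le\mu$ gives $\mu/N\le n\le2\mu/N$. If the rate is at least $1/(16\mu)$ throughout the next $n$ steps, their purchasing cost is at least

$$\frac U{16N}\ge\frac{\delta N^{p-1}}{16},$$

because $N^p\le\rho$. If not, the rate falls by at least $1/(16\mu)$ within $n$ steps. By convexity and $\beta=\delta\mu^{2p-1}$, the switching cost is at least

$$\beta(16\mu)^{-p}n^{1-p}\ge2\cdot32^{-p}\,\delta N^{p-1}.\qquad∎$$

### A.4 Competitive results for SLR-max

Let $\eta_p=(12(2q)^p)^{1-q}$, which is less than $1$.

**Lemma A.5.** *The schedule $x=x^\lambda$ satisfies $S(x)\le P(x)/2$. If $\mathrm{OPT}\ge4\lambda$, it also satisfies $P(x)\ge\eta_p\lambda/\kappa$.*

*Proof.* Since $H\ge\lambda$, the speed functions take values in $[-1,1]$, as required. Because $s_t\le\tilde s_t$, (3) gives

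$$g_t(x_t)\ge\lambda x_t+Hx_t\Delta s_t.$$

Summing over all $t$ and using Lemma A.2 gives $P(x)\ge\lambda|x|$. Summing only over steps with $\Delta s_t>0$ gives $P(x)\ge HA$. As $M\le1$, Lemma A.2 then yields $S(x)\le HA/2\le P(x)/2$.

Assume $\mathrm{OPT}\ge4\lambda$. If $|x|=1$, then $P(x)\ge\lambda$ and we are done. Otherwise $s_t=\tilde s_t$ for all $t$, by Lemma A.1. There are two cases.

*Case 1: $H<U$ and some $s_t\ge1$.* Here $\kappa\ge(\beta/\lambda)^{1/(2p-1)}$, so $(\lambda/\beta)^{q-1}\ge\kappa^{-(q+1)}$. Lemma A.2 gives $A\ge a/(q+1)$. Therefore

$$P(x)\ge\frac{Ha}{q+1}=\frac{(4q^p)^{1-q}}{q+1}\,\lambda\kappa^q(\lambda/\beta)^{q-1}\ge\frac{\eta_p\lambda}\kappa.$$

The last step uses $(4q^p)^{1-q}/\eta_p=3^{q-1}2^q\ge q+1$.

*Case 2: $H=U$, or all $s_t<1$.* Let $z$ be any schedule. We first show that

$$v_t(z_t)=(c_t(z_t)-\lambda)/H\qquad\text{for all }t\in\Lambda.$$

This is immediate if $H=U$. Otherwise all $s_t<1$. For $t\in\Lambda$, the equality $s_t=E_t$ would give $s_t\ge1$ by (5). So (4) applies and gives $v_t(z_t)\le\Delta s_t<1$, which proves the claim.

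Apply Lemma A.4 with $\varepsilon=1/\kappa$ and multiply by $H$. Since $g_t(z_t)\le g_t(x_t)$ outside $\Lambda$, we obtain

$$P(z)\le P(x)+2\lambda|z|+12(2q)^p\kappa^{p-1}S(z).$$

Take $z=\eta z^*$, where $z^*$ is optimal and $\eta=\eta_p/\kappa$. Concavity gives $P(z)\ge\eta P(z^*)$. The last term above equals $\eta S(z^*)$, by the definition of $\eta_p$. Thus

$$P(x)\ge\eta\big(P(z^*)-S(z^*)-2\lambda\big)\ge\eta(\mathrm{OPT}-L-2\lambda)\ge\eta\lambda.\qquad∎$$

*Proof of Theorem 3.* SLR-max is a convex combination of the $x^{\lambda_i}$ and the zero schedule, which has weight $R/W$ and profit $L$. Profit is concave in the schedule, so Lemma A.5 gives

$$W\cdot\mathrm{ALG}\ge RL+\tfrac12\sum_i\kappa(\lambda_i)P(x^{\lambda_i}).$$

If $\mathrm{OPT}<4RL$, the right side is at least $\mathrm{OPT}/4$. Otherwise, since $\mathrm{OPT}\le U$, some $i$ has $4\lambda_i\le\mathrm{OPT}<8\lambda_i$. Its term is at least $\eta_p\mathrm{OPT}/16$. The competitive ratio is therefore at most $16W/\eta_p$.

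It remains to bound $W$. If $R=\sqrt\theta$, then $\kappa(\lambda_i)\le U/\lambda_i=2^{-i}R$. Otherwise $b\le R^{2p}$, so $(\beta/\lambda_i)^{1/(2p-1)}\le2^{-i/(2p-1)}R$. In both cases $\kappa(\lambda_i)\le1+2^{-i/(2p-1)}R$. There are at most $1+\log_2\theta$ indices, so $W=O_p(R+\log\theta)$. ∎

### A.5 Lower bound for $p$-OCS-max

We first check that the classical lower bounds [2, 3] survive the switching cost.

**Lemma A.6.** *Let $L<U$, $1\le\alpha'<\alpha$ and $1\le\omega'<\omega$. For large $T$, with linear prices and $d_t\equiv1$, no algorithm is $\alpha'$-competitive for settled buying or $\omega'$-competitive for selling.*

*Proof.* For buying, take a grid $u_j=U/\alpha-jh$, $0\le j\le n$, with $u_n=L$. Fix $\varepsilon>0$ such that $\xi:=(\alpha-\alpha')L-\alpha'\varepsilon>0$. Offer the prices in order, each in a block long enough to hold a tent of switching cost at most $\varepsilon$.

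Let $y_j$ be the amount bought in block $j$, and put $G_j=\sum_{i\le j}(U-u_i)y_i$. The adversary may switch permanently to price $U$ after block $j$. Then $\mathrm{ALG}\ge U-G_j$ and $\mathrm{OPT}\le u_j+\varepsilon$. An $\alpha'$-competitive algorithm must therefore have $G_j\ge\alpha jh+\xi$ for every $j$.

The weights $1/(U-u_j)$ are positive and decreasing, so summation by parts gives

$$\sum_jy_j\ge\frac\xi{U-u_0}+\sum_{j=1}^n\frac{\alpha h}{U-u_j}.$$

By (1), the last sum tends to $1$ as $h\to0$. This contradicts $\sum_jy_j\le1$.

For selling, use $u_j=\omega L+jh$ with $u_n=U$, and end with price $L$. For small $\varepsilon$, the requirement becomes $\sum_{i\le j}(u_i-L)y_i\ge jh/\omega+\xi$, with some $\xi>0$ independent of $h$. The weights $1/(u_j-L)$ give the same contradiction. ∎

*Proof of Theorem 4.* Lemma A.6 supplies the term $\log\theta$. If $b<1$, then $R=1$ and we are done. Otherwise $R^{2p}\le b$ and $R^2\le\theta$. Put

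$$Q=R^2L\in[L,U],\qquad \nu=(b/R^{2p})^{\frac1{2p-1}}\ge1,\qquad n=\lfloor\nu\rfloor.$$

These satisfy $\nu^{q+1}Q^q\beta^{1-q}=L$.

Run the algorithm on the constant price $L$. For large $T$, some $t\in[T/3,2T/3]$ has $x_t\le4/T$. Change the prices at times $t+1,\dots,t+n$ to $Q$. This does not affect $x_t$, and on the new instance

$$\mathrm{ALG}\le L+Qn\,x_t+\sum_{j=1}^n\big(Qn|\Delta x_{t+j}|-\beta|\Delta x_{t+j}|^p\big).$$

Each summand is at most $(Qn)^q\beta^{1-q}$, so the sum is at most $L$. Hence $\mathrm{ALG}\le3L$ for large $T$.

Let $K=\max\{2,32^{1/(2p-2)}\}$, and take a tent of half-width $m=\lceil KR\nu\rceil$ with its peak at $t$. It fits in the horizon for large $T$. Since $n\le m/2$, its rate is at least $1/(2m)$ throughout the spike. Using $n\ge\nu/2$ and $KR\nu\le m\le2KR\nu$, we get

$$\mathrm{OPT}\ge\frac{Qn}{2m}-2\beta m^{1-2p}\ge\frac{RL}{8K}-\frac{2RL}{K^{2p-1}}\ge\frac{RL}{16K}.$$

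The ratio is at least $R/(48K)$. ∎

### A.6 Exact optimality of AVG

*Proof of Theorem 5.* The lower bounds follow from Lemma A.6. Let $D$ be the maximum density of $\pi$. In both variants, the hypothesis on $\beta$ says exactly that $\beta\le1/(4D)$. Since $p\ge2$ and rates lie in $[0,1]$, we have $|\Delta x_t|^p\le x_t^2+x_{t-1}^2$. Therefore

$$S(x)\le\sum_t\frac{x_t^2}{2D}.\tag{7}$$

Consider buying, and fix $t$. For $\zeta\in[0,1]$, let $I_\zeta=\{u:y_t(u)>\zeta\}$ and $f(\zeta)=\pi(I_\zeta)$. Then $x_t=\int_0^1f(\zeta)\,d\zeta$. By Jensen's inequality,

$$g_t(x_t)\le\int g_t(y_t(u))\,d\pi(u)=\int_0^1g_t'(\zeta)f(\zeta)\,d\zeta.$$

For almost every $\zeta$, the set $I_\zeta$ lies in $[g_t'(\zeta),\infty)$. As $\pi$ has density at most $D$, it follows that $\int_{I_\zeta}(u-g_t'(\zeta))\,d\pi(u)\ge f(\zeta)^2/(2D)$. Integrating over $\zeta$ and applying Cauchy–Schwarz gives

$$\int u\,y_t(u)\,d\pi(u)-g_t(x_t)\ge\frac{x_t^2}{2D}.\tag{8}$$

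Let $Y(u)=\sum_ty_t(u)$. By (7) and (8),

$$\mathrm{ALG}\le U-\int(U-u)Y(u)\,d\pi(u)=U-\alpha\int_L^{U/\alpha}Y(u)\,du.$$

No schedule buys more than $Y(u)$ at marginal prices at most $u$. Even ignoring switching costs, this implies

$$\mathrm{OPT}\ge L+\int_L^{U/\alpha}\big(1-Y(u)\big)\,du\ge\mathrm{ALG}/\alpha.$$

For selling, Jensen's inequality is reversed and $I_\zeta\subseteq(-\infty,g_t'(\zeta)]$. The same argument gives $g_t(x_t)-\int u\,y_t(u)\,d\pi(u)\ge x_t^2/(2D)$. Hence

$$\mathrm{ALG}\ge L+\int(u-L)Y(u)\,d\pi(u)=L+\frac1\omega\int_{\omega L}^UY(u)\,du.$$

No schedule sells more than $Y(u)$ at marginal prices at least $u$. Therefore $\mathrm{OPT}\le\omega L+\int_{\omega L}^UY(u)\,du\le\omega\,\mathrm{ALG}$. ∎
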